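# SAMPLING OF BANDLIMITED SURFACES AMONG OBLIVIOUS OUTLIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Jacob showed that $|\Lambda|-1$ random samples determine an irreducible surface of bandwidth $\Lambda$, provided that every data point lies on it. We study recovery when the samples are hidden among $R|\Lambda|$ unlabeled points. The dimension $n$ is fixed, $\Lambda$ is a box, and the samples and arithmetic are exact. The outliers may depend on the surface, but cannot anticipate the samples. We give two algorithms that return, with probability one, a list containing the surface. For fixed $R$ and sufficiently long sides of $\Lambda$, the first runs in polynomial time and needs $O(|\Lambda|R^{(n-1)^2/(n^2-n+1)})$ samples on the surface. This improves the exponent $1-1/n$ given by interpolation and factoring. The second needs only $(1+\varepsilon)|\Lambda|$ samples. For fixed $R$ and $\varepsilon$, it takes $|\Lambda|^{O(1)}2^{O(|\Lambda|/K)}$ operations, where $K$ is the longest side of $\Lambda$. Under the same restrictions, they recover a union of $M$ equally sampled surfaces from $O(M^{n-1+1/n}|\Lambda|)$ and $M\lceil(1+\varepsilon)|\Lambda|\rceil$ unlabeled samples, respectively. The null-space method needs order $M^n|\Lambda|$.

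**Index Terms—** union of surfaces; sampling; outliers; list decoding

## 1. INTRODUCTION

Level-set models describe a point cloud by an equation that its points satisfy. When the equation is bandlimited, a non-linear lifting reduces its recovery to linear algebra. Zou and Jacob [1, Proposition 1] showed in this way that $|\Lambda|-1$ random samples determine an irreducible surface of bandwidth $\Lambda$. This count equals the number of free parameters and cannot be lowered. However, it presumes that all the points lie on one surface, whereas point clouds often contain several surfaces as well as outliers.

Our aim is to remove this presumption at a small cost in samples. Two standard approaches are available. The first enlarges the bandwidth until one equation fits all the data, and then factors that equation [2, 3, 4, 5]. For a union of $M$ surfaces, it needs order $M^n|\Lambda|$ samples, although the union has fewer than $M|\Lambda|$ parameters. The second searches over subsets of the data, as in RANSAC [6]. It needs few samples, but its running time is exponential in $|\Lambda|$.

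We improve the sample count of the first approach and the running time of the second. The table shows the guarantees for one surface hidden among $R|\Lambda|$ points. Here $K$ is the longest side of the box $\Lambda$, and the last column treats $n,R,\varepsilon$ as fixed.

| Method | Samples on the surface | Arithmetic operations |
|---|---|---|
| Interpolate and factor | $O(\lvert\Lambda\rvert R^{1-1/n})$ | polynomial |
| Proposition 1 (all sides long relative to $R$) | $O(\lvert\Lambda\rvert R^{(n-1)^2/(n^2-n+1)})$ | polynomial |
| Subset search | $\lvert\Lambda\rvert$ | $2^{O(\lvert\Lambda\rvert)}$ |
| Proposition 2 | $(1+\varepsilon)\lvert\Lambda\rvert$ | $\lvert\Lambda\rvert^{O(1)}2^{O(\lvert\Lambda\rvert/K)}$ |

For planar curves, the first result replaces $R^{1/2}$ by $R^{1/3}$, and the second takes at most $2^{O(\sqrt{|\Lambda|})}$ operations. Both hold with probability one for every irreducible surface and every sampling density. We assume throughout that the samples are noiseless and that the outliers are oblivious to samples not yet drawn.

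The closest algorithmic work is the recent list decoding of Reed–Solomon codes up to capacity by Brakensiek, Chen, Putterman, Zhang and Zheng [7], developed further in [8, 9]. We borrow its central idea, interpolation with *hidden derivatives* under a weight cutoff. Those decoders allow fully adversarial errors, but they seek the graph of a univariate polynomial, which they find by solving a differential equation. To treat implicit surfaces we add three steps. **(i)** We reduce recovery to the evaluation of one polynomial in the data points, so that no differential equation has to be solved. The reduction resembles the hybrid argument of Kabanets and Impagliazzo [10]. **(ii)** We obtain that polynomial from an interpolation scheme, using a rank concentration lemma from identity testing [11, 12]. **(iii)** We construct two such schemes for implicit surfaces.

## 2. BACKGROUND

Fix $n\ge2$. Let $\Lambda\subset\mathbb Z^n$ be a box with $\lambda_1\ge\dots\ge\lambda_n\ge2$ frequencies along its sides, and put

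$$K=\lambda_1,\qquad w=|\Lambda|/K .$$

We use the coordinates $z_k=\exp(2\pi\mathrm i x_k)$. After a frequency shift, the functions bandlimited to $\Lambda$ form the space $\mathcal P_\Lambda$ of polynomials of degree less than $\lambda_k$ in each $z_k$. An *irreducible surface* is a set

$$\mathcal X[\psi]=\{z:\ |z_1|=\dots=|z_n|=1,\ \psi(z)=0\}$$

of positive $(n-1)$-dimensional area, where $\psi\in\mathcal P_\Lambda$ is irreducible over $\mathbb C$. Thus $\Lambda$ need only be an upper bound on the bandwidth. We identify polynomials that differ by a nonzero scalar when we speak of recovering $\psi$.

The data are a sequence of points $p_1,\dots,p_N$. We call $p_i$ a *random sample of $\mathcal X[\psi]$* if its conditional law given $p_1,\dots,p_{i-1}$ has a density with respect to area on $\mathcal X[\psi]$. The indices of these samples are fixed but unknown. Nothing is required of the other points. In particular, the model covers independent samples mixed with outliers chosen beforehand by an adversary who knows $\psi$.

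We use randomness of the samples only through the following fact.

**Lemma 1:** *A polynomial not divisible by $\psi$ vanishes on a subset of $\mathcal X[\psi]$ of area zero.*

*Proof.* Its common complex zeros with $\psi$ form a variety of dimension at most $n-2$. Cayley transforms identify the torus locally with $\mathbb R^n\subset\mathbb C^n$. The real points of such a variety form a semialgebraic set of dimension at most $n-2$. ∎

This lemma explains the first row of the table. A box $\Gamma$ about $R^{1/n}$ times as wide as $\Lambda$ supports a polynomial vanishing on all the data. That polynomial is almost surely divisible by $\psi$ once the number of samples reaches the dimension of $\mathcal P_\Gamma$ restricted to the surface. For a surface of full bandwidth, this dimension has order $|\Lambda|R^{1-1/n}$.

Our algorithms use exact complex arithmetic, equality tests, and Gaussian random numbers independent of the data. Each counts as one operation. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $n$ from here on.

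## 3. SURFACE RECOVERY FROM MIXED SAMPLES

### 3.1. Recovery among outliers

The outliers may themselves be samples of another surface, so the output must in general be a list. Put $\sigma=n^2-n+1$. The first result concerns polynomial time.

**Proposition 1:** *There is a constant $C$ with the following property. Let $R\ge1$ and $N\le R|\Lambda|$, and suppose that every side of $\Lambda$ is at least $CR^{n/\sigma}$. An algorithm using at most $|\Lambda|^C\,2^{CR^{(n-1)/\sigma}}$ operations returns at most $N$ polynomials. If the data contain at least*

$$C\,|\Lambda|\,R^{(n-1)^2/\sigma}$$

*random samples of an irreducible surface $\mathcal X[\psi]$, then $\psi$ is on the list with probability one.*

The exponent $(n-1)^2/\sigma$ is smaller than $1-1/n$ in every dimension. The next result removes the dependence of the sample count on $R$.

**Proposition 2:** *There is a constant $C$ with the following property. Let $0<\varepsilon\le1$, $R\ge1$ and $N\le R|\Lambda|$. An algorithm using at most*

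$$|\Lambda|^C\,2^{\kappa w},\qquad \kappa=(2R/\varepsilon)^{C/\varepsilon},$$

*operations returns at most $N$ polynomials. If the data contain at least $(1+\varepsilon)|\Lambda|$ random samples of an irreducible surface $\mathcal X[\psi]$, then $\psi$ is on the list with probability one.*

This count is nearly optimal, since a surface of full bandwidth needs $|\Lambda|-1$ samples even without outliers. For fixed $R$ and $\varepsilon$, the running time is subexponential for every box, because $w\le|\Lambda|^{1-1/n}$. It is polynomial when $w=O(\log|\Lambda|)$.

### 3.2. Recovery of a union of surfaces

For a union of $M$ surfaces of full bandwidth $\Lambda$, the null-space method of [2] recovers the product of their equations. It therefore needs at least $\prod_k(M(\lambda_k-1)+1)-1$ samples. We instead regard the samples of each component as outliers for the others.

**Proposition 3:** *Suppose that the data consist of $t$ random samples from each of $M$ irreducible surfaces with equations in $\mathcal P_\Lambda$, without labels. With probability one, exactly these $M$ equations are recovered in each of the following cases. The constants $C_1,C_2$ depend only on $n$.*

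*(a) Every side of $\Lambda$ is at least $C_2M$, and $t=\lceil C_1|\Lambda|M^{(n-1)^2/n}\rceil$. The cost is at most $|\Lambda|^{C_2}2^{C_2M^{1-1/n}}$ operations.*

*(b) $t=\lceil(1+\varepsilon)|\Lambda|\rceil$ with $0<\varepsilon\le1$. The cost is that of Proposition 2 with $R=2M$.*

Propositions 1–3 are proved in Section 5. They share the algorithm described next.

### 3.3. Recovery from a polynomial test

An *$(N,t)$-test* is a nonzero polynomial $P$ on $(\mathbb C^n)^N$ that vanishes whenever $t$ of its $N$ arguments are zeros of a single nonzero $\varphi\in\mathcal P_\Lambda$. It has *cost* $B$ if its degree and the number of operations needed to evaluate it are at most $B$.

**Proposition 4:** *Given an $(N,t)$-test of cost $B$, one can compute a list of at most $N$ polynomials in $(BN|\Lambda|)^{O(1)}$ operations. If the data contain $t$ random samples of an irreducible surface $\mathcal X[\psi]$, the list contains $\psi$ with probability one.*

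*Proof.* Start with a configuration of $N$ independent Gaussian points. Almost surely $P$ is nonzero there. For $i=1,\dots,N$, let $\Delta_i(z)$ be the value of $P$ on the current configuration with its $i$th point replaced by $z$.

- If $\Delta_i(p_i)\ne0$, *accept* $p_i$ and put it in position $i$.
- Otherwise, *reject* $p_i$, leave the configuration unchanged, and apply the extraction below.

The value of $P$ stays nonzero. Hence every $\Delta_i$ is a nonzero polynomial, and fewer than $t$ points of $\mathcal X[\psi]$ are accepted. Some random sample of $\mathcal X[\psi]$ is therefore rejected.

Write $\Delta_i=\psi^eh$ with $\psi\nmid h$. This polynomial depends only on $p_1,\dots,p_{i-1}$ and the algorithm's randomness. By Lemma 1, almost surely every random sample $p_i$ satisfies $h(p_i)\ne0$, and also $\partial_k\psi(p_i)\ne0$ for each variable $z_k$ occurring in $\psi$. Rejection then forces $e\ge1$.

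*Extraction.* Compute the coefficients of $\Delta_i$ by interpolation. Along the line through $p_i$ in direction $z_k$, it vanishes to order $e$ if $z_k$ occurs in $\psi$, and identically otherwise. Choose a direction of finite order, read off $e$, and put $G=\partial_k^{e-1}\Delta_i$.

Then $\psi\mid G$ and $\partial_kG(p_i)\ne0$. Near $p_i$, the equations $G=0$ and $\psi=0$ therefore define the same graph $z_k=f(z')$ over the remaining coordinates. Use $G$ to compute the Taylor series of $f$ through degree $d^2$, where $d=\sum_k\lambda_k$.

If $\varphi\in\mathcal P_\Lambda$ is not divisible by $\psi$, their resultant in $z_k$ is a nonzero polynomial in $z'$. It has degree at most $d^2$ and lies in the ideal $(\varphi,\psi)$. Thus $\varphi$, restricted to the graph, vanishes to order at most $d^2$.

Consequently, requiring all Taylor coefficients of this restriction through degree $d^2$ to vanish gives a linear system whose solutions are exactly the multiples of $\psi$ in $\mathcal P_\Lambda$. Output a nonzero solution of least total degree, which is $\psi$. At a rejected outlier, run the same steps and output nothing if a step fails. All steps have polynomial cost for fixed $n$. ∎

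## 4. TESTS FROM INTERPOLATION

An interpolation argument produces equations through arbitrary points. We now show how it can also distinguish general points from points with a large subset on a surface.

The first lemma is a form of rank concentration under a generic shift [11, 12]. We include its proof.

**Lemma 2:** *Let $v:\mathbb C^k\to V$ be a polynomial map into a nonzero finite-dimensional vector space, and let $V_0$ be the span of its values. For $\zeta$ outside a proper subvariety, $V_0$ is spanned by the values of $v$ at points differing from $\zeta$ in at most $\log_2\dim V$ coordinates.*

*Proof.* Order the multi-indices by degree and then lexicographically. Let $A$ be the set of $\alpha$ for which $\partial^\alpha v$ is not a combination of earlier derivatives over the field $\mathbb C(\zeta)$. Differentiating a relation shows that the complement of $A$ is closed under adding unit vectors. Hence $A$ contains every multi-index coordinatewise below one of its elements.

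By Taylor's formula, the derivatives span $V_0\otimes\mathbb C(\zeta)$. Thus $|A|=\dim V_0$, and the vectors $\partial^\alpha v(\zeta)$, $\alpha\in A$, form a basis of $V_0$ for general $\zeta$.

If $\alpha\in A$ has $j$ nonzero entries, then $2^j\le|A|$. Finally, $\partial^\alpha v(\zeta)$ lies in the span of the values obtained by varying only those $j$ coordinates. ∎

The second lemma lets us pass from a general surface to every surface. Define

$$\mathcal J_t=\{(\varphi,p_1,\dots,p_t):\ 0\ne\varphi\in\mathcal P_\Lambda,\ p_i\in\mathbb C^n,\ \varphi(p_i)=0\}.$$

**Lemma 3:** *The variety $\mathcal J_t$ is irreducible. In particular, a finite intersection of nonempty Zariski open subsets of $\mathcal J_t$ is dense in the Euclidean topology.*

*Proof.* Zeros of a nonzero polynomial persist under small perturbations, by Rouché's theorem on a suitable line. Hence projection to $\varphi$ is open in the Euclidean topology. The image of a nonempty Zariski open set is then open and constructible, so it contains the general $\varphi$. By Bertini's theorem the general $\varphi$ is irreducible, and so is its fiber $\{\varphi=0\}^t$. Any two nonempty Zariski open sets therefore meet in such a fiber. ∎

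An *interpolation scheme* consists of a finite-dimensional space $V$, finite-dimensional spaces $\mathcal V\subset\mathcal V'$ of $V$-valued polynomials in $z$, an integer $\mu\ge1$, and a matrix $H_p$ acting on $\mathcal V'$ whose entries are polynomials in $p\in\mathbb C^n$. We say that $Q$ *passes through* $p$ if $H_pQ=0$. For a tuple $S$ of points and a further point $q$, put

$$F(S;q)=\{Q(q):\ Q\in\mathcal V'\text{ passes through every point of }S\}\subset V .$$

The *size* of the scheme is a common bound on these dimensions and degrees, and on the cost of evaluating $H_p$ and the map $Q\mapsto Q(q)$. We write $p^{(1)}$ for the first coordinate of $p$.

**Proposition 5:** *Suppose that a scheme has the following properties.*

*(A) $N\operatorname{rank}H_p<\dim\mathcal V$ for every $p$.*

*(B) If $Q\in\mathcal V$ and $h\in\mathbb C[z_1]$ has degree at most $\mu\log_2\dim V$, then $hQ\in\mathcal V'$. Moreover, $hQ$ passes through $p$ if either $Q$ does or $(z_1-p^{(1)})^\mu$ divides $h$.*

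*(C) For each nonzero $Q_0\in\mathcal V$, we have $Q_0(p_t)\notin F(p_1,\dots,p_{t-1};p_t)$ on a nonempty Zariski open subset of $\mathcal J_t$.*

*Then an $(N,t)$-test can be constructed with probability one. Its cost and the construction time are polynomial in $N$ and the size of the scheme.*

*Proof.* Let $S$ range over tuples of $N-1$ points. By (A), some nonzero element of $\mathcal V$ passes through $S$. Solve this linear system over the field of rational functions in $S$ and clear denominators. This gives a polynomial family $Q_S\in\mathcal V$, not identically zero, with $Q_S$ passing through $S$. Fix a nonzero member $Q_0=Q_{S_0}$.

We claim that, for each $q$ and general $S$,

$$Q_0(q)\in F(S;q). \tag{1}$$

Apply Lemma 2 to $S\mapsto Q_S(q)$. It expresses $Q_0(q)$ as a combination of vectors $Q_{S'}(q)$, where each $S'$ differs from $S$ at a set $I$ of at most $\log_2\dim V$ positions. By (B),

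$$\prod_{i\in I}(z_1-p_i^{(1)})^\mu\;Q_{S'}$$

belongs to $\mathcal V'$ and passes through every point $p_i$ of $S$. For general $S$, the scalar factor is nonzero at $q$. Hence $Q_{S'}(q)\in F(S;q)$, which proves (1).

Let $H(S)$ stack the matrices $H_p$ for $p\in S$. Let $H^+(S,q)$ also include the rows of the map $Q\mapsto Q(q)$. On the open set $\Omega$ where both matrices have their largest possible ranks, $F(S;q)$ has constant dimension and varies continuously. Since (1) holds on a dense set, it holds throughout $\Omega$.

Suppose that $(S,q)\in\Omega$, and that $q$ and $t-1$ points of $S$ are zeros of a nonzero $\varphi\in\mathcal P_\Lambda$. By Lemma 3, we can perturb $\varphi$ and these $t$ points into the open set of (C) while staying in $\Omega$. The remaining points of $S$ can only shrink $F$, so this contradicts (1). Thus no such pair $(S,q)$ lies in $\Omega$.

For an $N$-tuple $\mathbf p$, let $S_i$ omit its $i$th point, and form the block diagonal matrix

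$$\mathbf H(\mathbf p)=\bigoplus_{i=1}^N\big(H(S_i)\oplus H^+(S_i,p_i)\big).$$

Let $k$ be its generic rank, which is the sum of the generic ranks of its blocks. We have shown that its rank is less than $k$ whenever $t$ of the points are zeros of a nonzero $\varphi\in\mathcal P_\Lambda$.

Almost surely, we find $k$ by evaluating at a Gaussian tuple. Choose Gaussian matrices $U$ with $k$ rows and $U'$ with $k$ columns. Then $P=\det(U\mathbf HU')$ is almost surely a nonzero polynomial, and it is the required test. ∎

## 5. INTERPOLATION WITH HIDDEN DERIVATIVES

In both schemes, $V$ is a space of polynomials in variables representing derivatives that are not observed. Following [7], we impose conditions that hold for all values of these derivatives.

### 5.1. Derivatives of the surface: proof of Proposition 1

Put $m=n-1$, write $z=(u,y)\in\mathbb C^m\times\mathbb C$, and set

$$\mu=\lceil(8R)^{1/\sigma}\rceil .$$

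**The space.** For $0\ne\alpha\in\mathbb N^m$, introduce a variable $Y_\alpha$ of weight $|\alpha|$. Let $v(W)$ count the monomials of weight at most $W$. Their generating function gives

$$v(W)\le e^{W/\mu}\prod_{\alpha\ne0}(1-e^{-|\alpha|/\mu})^{-1}.$$

Since $(1-e^{-x})^{-1}\le1+1/x$, the logarithm of the product is

$$\sum_{k\ge1}\frac{(1-e^{-k/\mu})^{-m}-1}{k}\le\sum_{k\ge1}\frac{(2\mu)^m}{k^2}\le2^n\mu^m .$$

Therefore

$$\log v(W)\le W/\mu+2^n\mu^m. \tag{2}$$

Put $W_j=\mu^n+j\mu$ and $J=(2^n+1)\mu^m$. If $v(W_{j+1})>e^2v(W_j)$ for all $0\le j<J$, then $\log v(W_J)>2J$, contrary to (2). We can thus find $W$ with

$$\mu^n\le W\le(2^n+2)\mu^n,\qquad v(W+\mu)<8v(W). \tag{3}$$

Let $V$ be the space of polynomials in the $Y_\alpha$ of weight at most $W$. Let $\mathcal V$ consist of the $V$-valued polynomials of degree less than $W\lambda_k$ in each $z_k$. Define $\mathcal V'$ in the same way with bounds $C'W\lambda_k$. By (2) and (3), $\mu\log_2\dim V=O(W)$. A sufficiently large integer $C'=C'(n)$ therefore gives the degree requirement in (B).

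**The conditions.** At $p=(a,b)$, take a formal series $f(T)=\sum_{\alpha\ne0}c_\alpha T^\alpha$ with indeterminate coefficients. We say that $Q$ passes through $p$ if

$$Q\big(a+T,\ b+f(T),\ (\partial^\alpha f(T)/\alpha!)_\alpha\big)\equiv0 \pmod{(T_1,\dots,T_m)^\mu} \tag{4}$$

identically in the $c_\alpha$. These conditions are linear in $Q$ and polynomial in $p$, and they satisfy (B).

Give $c_\alpha$ weight $|\alpha|$ and each $T_k$ weight $-1$. Then $f$ has weight zero and $\partial^\alpha f$ has weight $|\alpha|$. The coefficient of $T^\beta$ in (4) therefore has weight at most $W+|\beta|$ in the $c_\alpha$. By (3), there are fewer than $8\mu^mv(W)$ conditions at each point. On the other hand,

$$\dim\mathcal V=W^n|\Lambda|\,v(W)\ge\mu^{\sigma+m}|\Lambda|\,v(W)\ge8N\mu^mv(W).$$

This proves (A).

**Vanishing on a surface.** For $\varphi\in\mathcal P_\Lambda$ with $\varphi_y\not\equiv0$, define

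$$D_k=\partial_{u_k}-\frac{\varphi_{u_k}}{\varphi_y}\partial_y,\qquad Y^\varphi_\alpha=D^\alpha y/\alpha! .$$

At a zero of $\varphi$ where $\varphi_y\ne0$, these are the Taylor coefficients of the local graph. By induction, $\varphi_y^{2|\alpha|-1}Y_\alpha^\varphi$ is a homogeneous polynomial of degree $2|\alpha|-1$ in the partial derivatives of $\varphi$. For $Q\in\mathcal V'$, it follows that

$$Q^\varphi=\varphi_y^{2W}Q(z,Y^\varphi)$$

is a polynomial of degree less than $\gamma_k=(C'+2)W\lambda_k$ in each $z_k$. Let $\Gamma$ be the box with these sides. If $Q$ passes through a zero $p$ of $\varphi$ with $\varphi_y(p)\ne0$, then $Q^\varphi$ vanishes to order at least $\mu$ at $p$ on $\{\varphi=0\}$.

We claim that the following holds on a nonempty Zariski open subset of $\mathcal J_t$, for some $t=O(|\Lambda|(W/\mu)^m)$:

> $(*)$ Every element of $\mathcal P_\Gamma$ whose restriction to $\{\varphi=0\}$ vanishes to order at least $\mu$ at $p_1,\dots,p_{t-1}$ is divisible by $\varphi$.

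Restrict to the open set where $\varphi$ has full degree in every variable and $d\varphi(p_i)\ne0$ for all $i$. There the vanishing conditions form a map of algebraic vector bundles. Its kernel contains the multiples of $\varphi$ in $\mathcal P_\Gamma$, whose dimension is constant. Hence $(*)$ is an open condition, and one example suffices.

Take $\varphi=\prod_{k=1}^n\prod_{j=1}^{\lambda_k-1}(z_k-j)$, and put $\mu'=\lceil\mu/m\rceil$. On each hyperplane $z_k=j$, choose a product grid avoiding the other hyperplanes, with $\lceil\gamma_l/\mu'\rceil$ values in each coordinate $l\ne k$.

Since $m(\mu'-1)<\mu$, vanishing to order $\mu$ kills all derivatives of order less than $\mu'$ in each of these coordinates. Tensor product Hermite interpolation then forces vanishing on the whole hyperplane. This proves $(*)$ for the example. Counting the grid points and one more point $p_t$, we obtain

$$t=O\big(|\Lambda|(W/\mu)^m\big)=O\big(|\Lambda|\mu^{m^2}\big)=O\big(|\Lambda|R^{(n-1)^2/\sigma}\big).$$

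**Verification of (C).** Fix $0\ne Q_0\in\mathcal V$, and choose $(a,b,c)$ with $Q_0(a,b,c)\ne0$. Since $W=O(R^{n/\sigma})$, the hypothesis on the sides ensures $\lambda_k>W$. Thus $\mathcal P_\Lambda$ contains

$$\varphi=y-b-\sum_{1\le|\alpha|\le W}c_\alpha(u-a)^\alpha .$$

This example shows that the conditions $\varphi_y(p_i)\ne0$ for all $i$ and $Q_0(p_t,Y^\varphi(p_t))\ne0$ define a nonempty open subset of $\mathcal J_t$. By Lemma 3, it meets the open set where $(*)$ holds.

On the intersection, every $Q\in\mathcal V'$ passing through $p_1,\dots,p_{t-1}$ has $\varphi\mid Q^\varphi$, and so $Q(p_t,Y^\varphi(p_t))=0$. Evaluation at $Y^\varphi(p_t)$ is therefore a linear functional on $V$ that annihilates $F(p_1,\dots,p_{t-1};p_t)$ but not $Q_0(p_t)$. This is (C).

By (2) and (3), the scheme has size $|\Lambda|^{O(1)}2^{O(\mu^m)}$, and $\mu^m=O(R^{(n-1)/\sigma})$. Propositions 4 and 5 complete the proof. ∎

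### 5.2. Derivatives of the coefficients: proof of Proposition 2

The loss in the preceding scheme comes from the denominators $\varphi_y$. We avoid them by differentiating the coefficients of $\varphi$ instead. Write

$$\varphi(z)=\sum_{a=1}^wA_a(z_1)\,\chi_a(z_2,\dots,z_n),\qquad\deg A_a<K,$$

where the $\chi_a$ are monomials and $\chi_1=1$. Each zero of $\varphi$ gives one linear constraint on a value of the vector $A=(A_1,\dots,A_w)$.

Set

$$\eta=\varepsilon/20,\quad\delta=\varepsilon/(4R),\quad\ell=8+\log(1/\delta),\quad r=\lceil e^{\ell/\eta}\rceil .$$

For $1\le a\le w$ and $0\le j<r$, introduce a variable $Y_{a,j}$ of weight $j+1$, representing $A_a^{(j)}/j!$. Let $v(L,W)$ count the monomials of degree exactly $L$ and weight at most $W$. Given integers $\mu$ and $\tau$, call a monomial *light* if its degree in $Y_{1,0},\dots,Y_{1,r-1}$ is less than $\mu+\tau$. Let $b(L,W)$ count the light monomials among these $v(L,W)$.

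**Lemma 4:** *There are positive integers $\mu,\tau$ and a number $C_0\ge r$, depending only on $R,\varepsilon$ and bounded by $(2R/\varepsilon)^{O(1/\varepsilon)}$, with the following property. For every $w$, some $L,W$ satisfy $v(L,W)>0$ and*

$$L\le(1+\varepsilon/2)w\mu,\qquad L+wr\le C_0w,\qquad b(L,W)+v(L,W-\tau)\le\delta\,v(L,W).$$

*Proof.* Put $\rho=e^{-1/r}$. Draw a monomial with probability $\rho^{\text{weight}}/Z$, where $Z$ is the normalizing constant. Its exponents are independent geometric variables. An exponent whose variable has weight $j$ has mean $(e^{j/r}-1)^{-1}\in[r/j-\tfrac12,\,r/j]$ and variance $(2\sinh(j/2r))^{-2}\le r^2/j^2$.

Let $\nu$ be its degree in the variables $Y_{1,j}$, and let $\bar\nu=\mathbb E\nu$. Then

$$r\log r\le\bar\nu\le r(1+\log r),\qquad\eta\bar\nu\ge\ell r .$$

The second moments of the summands of $\nu$ add up to at most $4r^2$. For $X\ge0$ and $s\ge0$, we have $\mathbb Ee^{-sX}\le\exp(-s\mathbb EX+s^2\mathbb EX^2/2)$. The Chernoff bound therefore gives

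$$\Pr[\nu<(1-\eta)\bar\nu]\le e^{-\ell^2/8}\le e^{-\ell}.$$

Take $\mu=\lfloor(1-3\eta)\bar\nu\rfloor$ and $\tau=\lceil\eta\bar\nu\rceil$. Then $\mu+\tau\le(1-\eta)\bar\nu$, so the monomial is light with probability at most $e^{-\ell}$. Also $\rho^\tau\le e^{-\ell}$.

Now draw a pair $(L,W)$ with probability $(1-\rho)\rho^Wv(L,W)/Z$. Summing first over $W$ for each monomial shows that this is a probability law, and that $L$ is distributed as the degree of the random monomial. The same summation gives

$$\mathbb E\,\frac{b(L,W)+v(L,W-\tau)}{v(L,W)}=\Pr[\text{light}]+\rho^\tau\le2e^{-\ell}\le\delta/2 .$$

By Markov's inequality, the ratio exceeds $\delta$ with probability at most $1/2$. Moreover, $L$ has mean $w\bar\nu$ and variance at most $2wr^2$. By Chebyshev's inequality, $L>(1+\eta)w\bar\nu$ with probability at most $2/\ell^2<1/2$. Some pair avoids both events.

For this pair, $\mu\ge(1-4\eta)\bar\nu$ gives

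$$L\le\frac{1+\eta}{1-4\eta}\,w\mu\le(1+\varepsilon/2)w\mu .$$

Finally, take $C_0=2\bar\nu+r$. ∎

A suitable pair has $W<rL+\tau$, so it can be found by enumeration.

**Short boxes.** Suppose that $K<4C_0/\varepsilon$. Then $N\le(4RC_0/\varepsilon)w$. Form the matrix of values of the monomials of $\mathcal P_\Lambda$ at the $N$ points. The product of all its $|\Lambda|\times|\Lambda|$ minors is an $(N,|\Lambda|)$-test of cost $2^N|\Lambda|^{O(1)}$. Proposition 4 then gives the result. From now on, assume $K\ge4C_0/\varepsilon$.

**The space and the conditions.** Let $V$ be spanned by the $v(L,W)$ monomials of Lemma 4. Then $\dim V\le2^{L+wr}\le2^{C_0w}$. Let $\mathcal V$ and $\mathcal V'$ be the $V$-valued polynomials in $z_1$ of degree at most $\delta\mu N$ and $\delta\mu N+\mu C_0w$, respectively.

At a point $p$, make the substitutions

$$z_1=p^{(1)}+T,\qquad Y_{1,j}=Tg_j+g_{j-1}-\sum_{a\ge2}\chi_a(p)Y_{a,j}, \tag{5}$$

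where $g_0,\dots,g_{r-1}$ are indeterminates and $g_{-1}=0$. We say that $Q$ passes through $p$ if the result is divisible by $T^\mu$. These conditions are linear in $Q$ and polynomial in $p$, and they satisfy (B).

To bound their rank, use $B_j=\sum_a\chi_a(p)Y_{a,j}$ as a variable in place of $Y_{1,j}$. This change preserves degree and weight, and hence preserves $V$. Substitution (5) becomes $B_j=Tg_j+g_{j-1}$. Give $g_j$ weight $j+1$.

A monomial that is not light has at least $\mu+\tau$ factors $B_j$. In a term of order less than $\mu$ in $T$, more than $\tau$ of them must contribute $g_{j-1}$. The coefficient of that term therefore has degree $L$ and weight at most $W-\tau$.

Thus the monomials that are not light, multiplied by arbitrary polynomials in $z_1$, map into a space of dimension at most $\mu\,v(L,W-\tau)$ modulo $T^\mu$. The light monomials contribute at most $\mu\,b(L,W)$ further dimensions. By Lemma 4,

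$$\operatorname{rank}H_p\le\delta\mu\dim V .$$

Since $\dim\mathcal V=(\lfloor\delta\mu N\rfloor+1)\dim V$, this proves (A).

**Verification of (C).** Put $t=\lceil(1+\varepsilon)|\Lambda|\rceil$. Write $Q[A]$ for the polynomial in $z_1$ obtained by substituting $Y_{a,j}=A_a^{(j)}(z_1)/j!$.

If $\varphi(p)=0$, then $\sum_a\chi_a(p)A_a(p^{(1)}+T)=Tg(T)$ for a polynomial $g$. The product rule gives (5) with $g_j=g^{(j)}(T)/j!$. Hence $Q[A]$ has a zero of order at least $\mu$ at $p^{(1)}$ whenever $Q$ passes through $p$.

For $Q\in\mathcal V'$, we also have

$$\frac{\deg Q[A]}{\mu}\le\delta N+C_0w+(1+\varepsilon/2)w(K-1)\le(1+\varepsilon)|\Lambda|-w<t-1 .$$

It follows that $Q[A]\equiv0$ if $Q$ passes through $t-1$ zeros of $\varphi$ with distinct first coordinates. Distinctness is an open condition on $\mathcal J_t$, and the example $\varphi=z_2$ shows that it can hold.

Now fix $0\ne Q_0\in\mathcal V$ and choose $c\in\mathbb C$ with $Q_0(c)\ne0$. Since $K\ge r$, the first $r$ Taylor coefficients of $A$ at $c$ can be prescribed freely. For general $A$, we therefore have $Q_0[A](c)\ne0$, while $\varphi(c,\cdot)$ is nonconstant and has a zero. Thus $Q_0[A](p_t^{(1)})\ne0$ is also a nonempty open condition on $\mathcal J_t$.

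By Lemma 3, these two open sets meet. On their intersection, evaluation at the Taylor coefficients of $A$ at $p_t^{(1)}$ annihilates $F(p_1,\dots,p_{t-1};p_t)$ but not $Q_0(p_t)$. This proves (C).

The scheme has size $(\mu N|\Lambda|2^{C_0w})^{O(1)}$. Propositions 4 and 5 give the stated operation count. ∎

### 5.3. Unions: proof of Proposition 3

For (a), put $R=Mt/|\Lambda|$ and $\theta=(n-1)^2/\sigma<1$. Then $R\le(C_1+1)M^{\sigma/n}$. Proposition 1 requires at most

$$C(C_1+1)^\theta|\Lambda|M^{(n-1)^2/n}$$

samples per component, which is at most $t$ when $C_1$ is large enough. Its side condition and cost take the stated forms, because $R^{n/\sigma}=O(M)$ and $R^{(n-1)/\sigma}=O(M^{1-1/n})$. For (b), we have $N\le2M|\Lambda|$, so Proposition 2 applies.

In both cases, every component appears on the list. Every data point is a random sample of some component, and the proof of Proposition 4 shows that rejecting it almost surely yields that component's equation. Hence the list contains nothing else. ∎

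## 6. CONCLUSION

Probability-one recovery of a bandlimited surface remains possible when its samples are a small unlabeled fraction of the data and the outliers are oblivious. For fixed dimension and fixed $R$, we lowered the number of samples needed in polynomial time for boxes with long sides. We also reached $(1+\varepsilon)|\Lambda|$ samples in subexponential time for every box, and in polynomial time when $w=O(\log|\Lambda|)$.

The constants are large, and we have not analyzed noise or bit complexity. We do not know whether $(1+\varepsilon)|\Lambda|$ samples suffice in polynomial time for a cubic bandwidth.

## 7. REFERENCES

[1] Q. Zou and M. Jacob, "Sampling of surfaces and learning functions in high dimensions," in *Proc. IEEE ICASSP*, 2020, pp. 8354–8358.

[2] Q. Zou and M. Jacob, "Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks," arXiv:2005.12860, 2020.

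[3] R. Vidal, Y. Ma, and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 27, no. 12, 2005.

[4] S. Ar, R. J. Lipton, R. Rubinfeld, and M. Sudan, "Reconstructing algebraic functions from mixed data," *SIAM J. Comput.*, vol. 28, no. 2, 1998.

[5] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, vol. 45, no. 6, 1999.

[6] M. A. Fischler and R. C. Bolles, "Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography," *Commun. ACM*, vol. 24, no. 6, 1981.

[7] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005, 2026.

[8] F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," arXiv:2609.05870, 2026.

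[9] P. Harsha, M. Kumar, and R. Saptharishi, "Reed–Solomon codes at capacity: algorithmic list-decoding and proximity gaps," arXiv:2610.08610, 2026.

[10] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, vol. 13, 2004.

[11] M. Agrawal, C. Saha, and N. Saxena, "Quasi-polynomial hitting-set for set-depth-Δ formulas," in *Proc. ACM STOC*, 2013.

[12] M. A. Forbes, S. Ghosh, and N. Saxena, "Towards blackbox identity testing of log-variate circuits," in *Proc. ICALP*, 2018.
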